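# LIMITS OF PENALIZED PARTIAL LIKELIHOOD IN THE COX MODEL WITH CUMULATIVE EXPOSURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of the relative risk is studied in a Cox model with unknown baseline hazard, where the covariate is a cumulative exposure accrued at one of $K\ge3$ positive dose rates. Such designs satisfy the density assumption of O'Sullivan (1993) only after averaging over time. For a Sobolev ball of integer order $m\ge2$, the minimax integrated squared error is found, up to constants, for every set of dose rates. The regression rate $n^{-2m/(2m+1)}$ is attainable if and only if the logarithms of the dose ratios satisfy a Diophantine condition, and almost all designs do. Penalized partial likelihood with a derivative penalty never attains this rate uniformly over the ball. For every design and every order of penalty it loses at least $1/K$ of a derivative along a sequence of sample sizes, even with an oracle smoothing parameter. For almost all designs this loss is exact.

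*Key words and phrases.* Cox model, cumulative exposure, Diophantine approximation, minimax lower bound, penalized partial likelihood.

## 1. Introduction.

In the nonparametric form of the Cox (1972) model, a subject with covariate path $x(\cdot)$ has hazard

$$\lambda_0(t)\exp\{\theta_0(x(t))\},\qquad 0\le t\le1, \tag{1.1}$$

with both functions unknown. For a scalar covariate and a relative risk $\theta_0$ with $m$ derivatives, O'Sullivan (1993) proved that penalized partial likelihood has integrated squared error $O_p(n^{-2m/(2m+1)})$. This is the optimal rate for regression [Stone (1982)]. His Assumption A(iii), introduced as a technical condition, asks that at every time the covariates of subjects at risk have a density bounded away from zero and infinity on a fixed domain.

A cumulative exposure cannot satisfy this condition, because all subjects start at zero. Since $\theta_0$ does not change with time, one might expect a density condition averaged over time to be enough. This paper determines how much of the result survives in the basic design for a cumulative exposure, a study in which each arm receives a constant dose rate.

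### 1.1. Definition of the estimator and some assumptions.

Write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $W^r$ for the $L_2$ Sobolev space of order $r$ on $[0,1]$.

**ASSUMPTION A** (Measurement model). There are $K\ge3$ dose rates $1=z_0>z_1>\dots>z_{K-1}>0$. The pairs $(Z_i,T_i)$, $1\le i\le n$, are iid with $P(Z_i=z_j)=p_j>0$. Given $Z_i$, the survival time $T_i$ has hazard (1.1) with $x_i(t)=Z_it$. The $Z_i$ are observed, and the $T_i$ are censored at time 1.

**ASSUMPTION B** (Parameter space). An integer $m\ge2$ and a radius $R>0$ are fixed. The pair $(\theta_0,\lambda_0)$ lies in the set $\mathcal P$ defined by

$$\int_0^1\theta_0=0,\qquad \|\theta_0\|_{W^m}\le R,\qquad \sup_t|\log\lambda_0(t)|\le R.$$

Let $N_i(t)=1\{T_i\le t\}$ and $y_i(t)=1\{T_i\ge t\}$. The time-averaged density of the covariate among subjects at risk is

$$\sum_{j:z_j>x}p_jz_j^{-1}P(T_1\ge x/z_j\mid Z_1=z_j),\qquad 0<x<1.$$

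It is bounded away from zero and infinity, uniformly over $\mathcal P$.

Fix an integer $q\ge1$ and let $\Theta=\{\theta\in W^q:\int\theta=0\}$. The penalized partial likelihood estimator $\theta_{n\mu}$ minimizes $l_{n\mu}(\theta)=l_n(\theta)+\frac\mu2\|\theta^{(q)}\|^2$ over $\Theta$, where

$$l_n(\theta)=\frac1n\sum_i\int_0^1\Big[\log\sum_{l}y_l(t)e^{\theta(x_l(t))}-\theta(x_i(t))\Big]dN_i(t)\ \ge0. \tag{1.2}$$

### 1.2. Asymptotic results.

The rates depend on the design through the numbers

$$\alpha_j=\frac{\log z_j}{\log z_1},\qquad \sigma_k=\max_{2\le j\le K-1}\operatorname{dist}(k\alpha_j,\mathbb Z).$$

For integers $H\ge1$ put

$$V(H)=\sum_{k=1}^H\frac1{\sigma_k^2+(k/H)^\beta},\qquad \beta=\frac{2m}{2m-1}.$$

Let $R_n=\inf_{\hat\theta}\sup_{\mathcal P}E\|\hat\theta-\theta_0\|^2$, where the infimum is over all estimators.

**THEOREM 1.** *Under Assumptions A and B, as $n\to\infty$,*

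$$R_n\asymp\min_{H\ge1}\{H^{-2m}+V(H)/n\}. \tag{1.3}$$

*In particular, the following hold.*

(i) *$n^{-2m/(2m+1)}\lesssim R_n\lesssim n^{-(2m-1)/(2m)}$. The upper order is exact if all the $\alpha_j$ are rational.*

(ii) *$R_n\asymp n^{-2m/(2m+1)}$ if and only if $\inf_{k\ge1}k^m\sigma_k>0$. This holds for Lebesgue almost all dose rates.*

(iii) *More generally, let $m\le\tau<\infty$ and $\kappa^{-1}=1-\frac1{2m}+\frac1{2\tau}$. Then $R_n=O(n^{-2m/(2m+\kappa)})$ if and only if $\inf_{k\ge1}k^\tau\sigma_k>0$.*

**THEOREM 2.** *Suppose Assumptions A and B hold, and let $s=m-1/K$.*

(i) *For every design and every $q\ge1$ there is $c>0$ with the following property. For infinitely many $n$ there is a parameter in $\mathcal P$, with $\lambda_0=1$, under which, with probability at least $c$, $\theta_{n\mu}$ exists uniquely for all $\mu>0$ and*

$$\inf_{\mu>0}\|\theta_{n\mu}-\theta_0\|^2\ge c\,n^{-2s/(2s+1)}.$$

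(ii) *Let $q=m$ and $\mu_n=n^{-2m/(2s+1)}$. For almost all dose rates and every $\eta>0$, uniformly over $\mathcal P$,*

$$\|\theta_{n\mu_n}-\theta_0\|^2=O_p(n^{-2s/(2s+1)+\eta}).$$

PROOF. Theorem 1 follows from Theorems 3.1 and 3.3 and the Appendix. Theorem 2 is proved in Section 3.2. □

### 1.3. Discussion and outline of the paper.

Take three arms and $m=2$. For almost all doses the minimax rate is $n^{-4/5}$, while the best tuned cubic spline has worst-case exponent $10/13$. For doses in the ratio $1:2:4$ the minimax rate itself drops to $n^{-3/4}$. So the time-averaged density condition is insufficient in two ways: the regression rate may be out of reach of every method, and when it is within reach the penalized estimator misses it.

For doses in the ratio $1:2:3$ we have $\alpha_2=\log3/\log(3/2)$. Salikhov (2007) proved that $|u_0+u_1\log2+u_2\log3|\ge(\max_i|u_i|)^{-4.125}$ for integers $u_i$ whose maximum modulus is large enough. Hence the regression rate is attainable in this design when $m\ge5$. For $m=2$ its attainability is equivalent to a question about $\log3/\log2$ which, as far as we know, is open.

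The source of these effects is confounding with the baseline. The function $\cos(2\pi k\log x/\log z_1)$ takes the same value in the two highest arms at every time. It takes nearly the same value in all arms when $\sigma_k$ is small. Its coefficient must then be recovered from the smoothness of $\theta_0$ near zero exposure. At resolution $H$, a derivative penalty follows this component down to exposures of order $k/H$. The optimal procedure follows it further, to $(k/H)^\beta$.

Both lower bounds are worst-case statements, in which $\theta_0$ may depend on $n$. The minimax bound uses $\log\lambda_0=-\theta_0$, so it persists if the log baseline is assumed as smooth as the relative risk. Positivity of the doses matters, because an unexposed arm would reveal the baseline up to a constant factor.

Rates for the nonparametric Cox model have been extended to spline ANOVA models with time dependent covariates by Huang, Kooperberg, Stone and Truong (2000). Underwood et al. (2025) prove that penalized partial likelihood is minimax over balls of reproducing kernel spaces when the covariates are fixed in time. These results do not give the $L_2$ rate under Assumption A.

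The closest precedents for Theorem 1 concern boxcar deconvolution, where Johnstone and Raimondo (2004) and, for several channels, Pensky and Sapatinas (2011) relate rates to Diophantine approximation. There the operator is diagonal, and a frequency at exact resonance is lost. Here every frequency has a second route through the origin, and competition between the two routes produces the threshold $k^{-m}$. Inversion by telescoping is familiar from uniform deconvolution [Groeneboom and Jongbloed (2003)]. Ma, Pathak and Wainwright (2023) show that ridge estimators can be suboptimal in another problem where loss and information differ, regression under covariate shift.

Section 2 develops the two routes and bounds the derivatives of $l_n$. Section 3 contains the error analysis. The Appendix estimates $V(H)$.

## 2. Theoretical framework.

Constants, including those implied by $\lesssim$ and $\asymp$, depend only on the design and on $m,q,R$, unless stated otherwise. Stochastic orders are uniform over $\mathcal P$. On $\mathcal P$ the functions $\theta_0$ are uniformly bounded and Lipschitz. The hazards, survival probabilities and failure densities in all arms are bounded away from zero and infinity on $[0,1]$.

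The partial likelihood depends on a function $f$ only through the contrasts

$$\Delta_jf(t)=f(z_jt)-f(t).$$

We write $I(f)=\sum_{j=1}^{K-1}\|\Delta_jf\|^2$.

### 2.1. A representation for the relative risk.

Let $a=z_1$ and $b=\log(1/a)$. Call $f$ *periodic* if $f(ax)=f(x)$. Such a function has a Fourier series in $e_k(x)=x^{2\pi\mathrm ik/b}$, and $\|f\|^2$ is comparable to the sum of the squared moduli of its coefficients.

Choose a real $w\in C_c^\infty(0,1)$ such that, for all $x>0$,

$$\sum_{l\in\mathbb Z}w(a^lx)(a^lx)^r=1\{r=0\},\qquad 0\le r<\max(m,q). \tag{2.1}$$

To construct it, start with $w_0\in C_c^\infty(0,1)$ satisfying the case $r=0$. Then set $w(x)=\sum_{0\le l<\max(m,q)}\gamma_lw_0(x/a^l)$, where the $\gamma_l$ solve the Vandermonde system $\sum_l\gamma_la^{lr}=1\{r=0\}$. Define

$$Pf(x)=\sum_{l\in\mathbb Z}(wf)(a^lx),\qquad c_k(f)=\frac1b\int_0^1 wf\,\bar e_k\,\frac{dx}x.$$

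The function $Pf$ is periodic with Fourier coefficients $c_k(f)$, and $Pf=f$ if $f$ is periodic. Let $\Omega$ be a compact interval in $(0,1)$ containing the support of $w$. For $r\in\{m,q\}$,

$$\sum_k|c_k(f)|^2\lesssim\int_\Omega f^2,\qquad \sum_{k\ne0}k^{2r}|c_k(f)|^2\lesssim\int_\Omega(f^{(r)})^2. \tag{2.2}$$

Indeed, Parseval's identity gives the first bound, and bounds the second sum by $C\|f\|_{W^r(\Omega)}^2$. By (2.1), subtracting a Taylor polynomial of degree $r-1$ leaves that sum unchanged.

**LEMMA 2.1.**

(i) *There is a bounded linear operator $Q$ on $L_2$ such that $f=Pf+Q\Delta_1f$.*

(ii) *For $j\ge2$,*
$$(e^{-2\pi\mathrm ik\alpha_j}-1)\,c_k(f)=c_k(\Delta_jf-\Delta_jQ\Delta_1f).$$

(iii) *For $h=a^L$, $L\ge0$, put $\Gamma_{k,h}(g)=-\sum_{0\le l<L}c_k(g(a^l\cdot))$. Then*
$$c_k(f)=\Gamma_{k,h}(\Delta_1f)+c_k(f(h\cdot)).$$
*For any choice of $h_k\in\{1,a,a^2,\dots\}$ and $r\in\{m,q\}$,*
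$$\sum_kh_k|\Gamma_{k,h_k}(g)|^2\lesssim\|g\|^2,\qquad \sum_{k\ne0}k^{2r}h_k^{1-2r}|c_k(f(h_k\cdot))|^2\lesssim\|f^{(r)}\|^2. \tag{2.3}$$

PROOF. Extend $g$ by zero beyond 1 and let $u(x)=\sum_{l\ge1}g(x/a^l)$. Then $\Delta_1u=g$ and $\|u\|\le\sum_{l\ge1}a^{l/2}\|g\|$. Put $Qg=u-Pu$. If $g=\Delta_1f$, then $f-u$ is periodic and so equals $Pf-Pu$. This proves (i).

By (i), the right side of (ii) is $c_k(\Delta_jPf)$. The identity follows from $e_k(z_jx)=e^{-2\pi\mathrm ik\alpha_j}e_k(x)$.

The identity in (iii) is a telescoping sum. The Cauchy–Schwarz inequality gives $h|\Gamma_{k,h}(g)|^2\lesssim\sum_{l\ge0}a^l|c_k(g(a^l\cdot))|^2$. By (2.2) and a change of scale,

$$\sum_ka^l|c_k(g(a^l\cdot))|^2\lesssim\int_{a^l\Omega}g^2,\qquad \sum_{k\ne0}k^{2r}a^{l(1-2r)}|c_k(f(a^l\cdot))|^2\lesssim\int_{a^l\Omega}(f^{(r)})^2.$$

The intervals $a^l\Omega$ have bounded overlap, so summing over $l$ gives (2.3). □

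### 2.2. Convergence norms and nearly confounded functions.

For real $H\ge1$ let

$$\|f\|_H^2=I(f)+H^{-2q}\|f^{(q)}\|^2,\qquad \varepsilon(H)=\min_{k\ge1}(\sigma_k^2+k/H).$$

By Dirichlet's theorem, for each integer $D\ge1$ some $1\le k\le D^{K-2}$ has $\sigma_k\le1/D$. Taking $D=\lceil H^{1/K}\rceil$ gives

$$H^{-1}\le\varepsilon(H)\lesssim H^{-2/K}. \tag{2.4}$$

**LEMMA 2.2.** *For $f\in\Theta$,*

$$\sum_{k\ne0}\{\sigma_k^2+\min(1,|k|/H)\}|c_k(f)|^2\lesssim\|f\|_H^2, \tag{2.5}$$

$$\|f\|^2\lesssim I(f)+\sum_{k\ne0}|c_k(f)|^2\lesssim\|f\|_H^2/\varepsilon(H). \tag{2.6}$$

PROOF. Lemma 2.1(ii) and (2.2) give $\sum\sigma_k^2|c_k(f)|^2\lesssim I(f)$. For the rest of (2.5), use Lemma 2.1(iii) with $h_k\asymp\min(1,|k|/H)$, so that $k^{2q}h_k^{1-2q}\gtrsim H^{2q}h_k$. Since $f$ integrates to zero, $\|f\|\le\|f-c_0(f)\|$. Now (2.6) follows from Lemma 2.1(i) and (2.5). □

In particular $\|\cdot\|_H$ is a Hilbert norm on $\Theta$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 0 on $[0,a]$ and to 1 on $[1,\infty)$. For $k\ge1$ and $h\in\{a,a^2,\dots\}$ put

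$$\phi_{k,h}(x)=\cos(2\pi k\log x/b)\,\chi(x/h).$$

On $(a,1]$ these are cosines, orthogonal for $dx/x$ to constants and, for different $k$, to each other.

**LEMMA 2.3.** *We have $I(\phi_{k,h})\lesssim\sigma_k^2+h$. For finite sums and $r\in\{m,q\}$,*

$$\Big\|\sum_ku_k\phi_{k,h_k}\Big\|_{W^r}^2\lesssim\sum_ku_k^2k^{2r}h_k^{1-2r}.$$

PROOF. If $t\ge h/z_{K-1}$, then $|\Delta_j\phi_{k,h}(t)|\le2\pi\sigma_k$. Elsewhere it is at most 2. This proves the first bound.

On $(a^{l+1},a^l]$ the sum equals $F_1(x)+\chi(x/a^l)F_2(x)$, where $F_1$ and $F_2$ are the cosine sums over $h_k<a^l$ and $h_k=a^l$. Rescale to $(a,1]$ and apply Parseval's identity. The squared $W^r$ norm on the original interval is at most $Ca^{l(1-2r)}\sum_{h_k\le a^l}u_k^2k^{2r}$. Summing the geometric series in $l$ completes the proof. □

### 2.3. Bounds on derivatives.

Let $\pi_n(t)$ be the distribution on the arms with weights proportional to $\sum_iy_i(t)1\{Z_i=z_j\}e^{\theta_0(z_jt)}$. Let $\pi(t)$ be the distribution obtained from the expected weights. Put $\bar N=n^{-1}\sum_i N_i$, $F=E\bar N$, and

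$$U(f,g)=\int_0^1\operatorname{Cov}_{\pi(t)}\{f(Zt),g(Zt)\}\,dF(t).$$

The weights of $\pi(t)$ and the density of $F$ are bounded above and below, so $U(f,f)\asymp I(f)$. As in Andersen and Gill (1982), the score $S=-Dl_n(\theta_0)$ is a martingale integral:

$$S(f)=\frac1n\sum_i\int_0^1\Big\{f(Z_it)-\sum_j\pi_{nj}(t)f(z_jt)\Big\}dM_i(t), \tag{2.7}$$

where $M_i$ is $N_i$ minus its compensator. Write $\|\cdot\|_{H*}$ for the norm dual to $\|\cdot\|_H$.

**LEMMA 2.4.** *Let $1\le H\le n^{1/2}$.*

(i) *$ES(f)^2\lesssim I(f)/n$ and $E\|S\|_{H*}^2\lesssim H/n$.*

(ii) *There is $A_n=O_p(1)$ such that, for all $f,g\in\Theta$,*
$$|D^2l_n(\theta_0)fg-U(f,g)|\le A_nHn^{-1/2}\|f\|_H\|g\|_H,$$
$$|Dl_n(\theta_0+f)g+S(g)-U(f,g)|\le A_n\{Hn^{-1/2}+H^{1/2}\|f\|_H\}\|f\|_H\|g\|_H.$$

PROOF. The interpolation inequalities on an interval, applied to $\Delta_jf$, give

$$\|(\Delta_jf)'\|\lesssim H\|f\|_H,\qquad \|\Delta_jf\|_\infty^2\lesssim H\|f\|_H^2. \tag{2.8}$$

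The predictable variation of (2.7) is at most $CI(f)/n$. For a basis $(f_\nu)$ orthonormal in $\|\cdot\|_H$, (2.8) implies $\sum_\nu\{\Delta_jf_\nu(t)\}^2\lesssim H$. Summing over the basis proves (i).

For (ii), write

$$D^2l_n(\theta_0)fg-U(f,g)=\sum_{j,l\ge1}\int\Delta_jf\,\Delta_lg\,dB_{jl},$$

where $B_{jl}(0)=0$ and

$$dB_{jl}=(\pi_{nj}1\{j=l\}-\pi_{nj}\pi_{nl})\,d\bar N-(\pi_j1\{j=l\}-\pi_j\pi_l)\,dF.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\pi_n-\pi$ and $\bar N-F$ are uniformly $O_p(n^{-1/2})$. Since $\pi$ is Lipschitz, so is $B_{jl}$. Integration by parts and (2.8) give the first inequality.

The same argument gives $\int(\Delta_jf)^2d\bar N\le O_p(1)\|f\|_H^2$, uniformly in $f$. The third derivatives of the logarithm of a sum of exponentials are bounded. So the Taylor remainder of $Dl_n(\theta_0+f)g$ is at most $C\int\max_j|\Delta_jf|^2\max_j|\Delta_jg|\,d\bar N$. Applying (2.8) and the Cauchy–Schwarz inequality gives the second inequality. □

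## 3. Error analysis.

### 3.1. The minimax risk.

Denote the right side of (1.3) by $\rho_n$. The sequence $V$ is increasing, and

$$4H/5\le V(H)\lesssim H^\beta,\qquad V(H+1)\le4V(H)+1. \tag{3.1}$$

Given an integer $H$ and $1\le|k|\le H$, let $h_k$ be the largest number of the form $a^l$ not exceeding $a(|k|/H)^\beta$. Then

$$k^{2m}h_k^{1-2m}\asymp H^{2m},\qquad \sum_{k=1}^H(\sigma_k^2+h_k)^{-1}\asymp V(H). \tag{3.2}$$

**THEOREM 3.1** (Lower bound). *$R_n\gtrsim\rho_n$.*

PROOF. Let $H$ be the largest integer with $H^{2m}V(H)\le n$. By maximality and (3.1), $\rho_n\lesssim V(H)/n$. For a small constant $\eta>0$ put $u_k^2=\eta/\{n(\sigma_k^2+h_k)\}$. For $\omega\in\{-1,1\}^H$ let $\theta_\omega$ be $\sum_k\omega_ku_k\phi_{k,h_k}$ minus its integral, and let $\lambda_\omega=e^{-\theta_\omega}$.

Lemma 2.3 and (3.2) give $\|\theta_\omega\|_{W^m}^2\lesssim\eta H^{2m}V(H)/n\le\eta$. So all these parameters belong to $\mathcal P$ when $\eta$ is small.

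The log hazard in arm $j$ is $\Delta_j\theta_\omega$, with $\Delta_0=0$. If two log hazards differ by $d$, the Kullback–Leibler divergence for one censored observation is the integral of $e^d-1-d$ against the first failure density on $[0,1]$. Changing $\omega_k$ alone therefore gives a sample divergence of at most $Cnu_k^2I(\phi_{k,h_k})\le C'\eta$. Choose $\eta$ so that this is at most $1/2$.

By Pinsker's inequality, any estimate of $\omega_k$ is wrong with probability at least $1/4$ under the uniform prior on $\omega$. Given $\hat\theta$, estimate $\omega_k$ by the sign of the $k$th cosine coefficient of $\hat\theta$ on $(a,1]$. Bessel's inequality then gives $R_n\gtrsim\sum_ku_k^2\asymp V(H)/n$. This is Assouad's argument [Tsybakov (2009)]. □

For the upper bound we first estimate the contrasts.

**LEMMA 3.2.** *There are functions $\tilde g_j$, computed from the data, such that for every $f\in L_2$ and all large $n$,*
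$$E\Big|\int(\tilde g_j-\Delta_j\theta_0)f\Big|^2\lesssim\|f\|^2/n.$$

PROOF. Divide $[0,1]$ into $\lceil n^{1/2}\rceil$ equal bins $J_l$. Let $D_{jl}$ count the failures of arm $j$ in $J_l$, and let $Y_{jl}$ count the subjects of that arm at risk at the start of $J_l$. On $J_l$ set

$$\tilde g_j=\log\frac{D_{jl}\vee1}{Y_{jl}\vee1}-\log\frac{D_{0l}\vee1}{Y_{0l}\vee1}.$$

Since $\theta_0$ is Lipschitz, for $t\in J_l$,

$$\log\frac{ED_{jl}}{EY_{jl}}=\log\int_{J_l}\lambda_0+\theta_0(z_jt)+O(n^{-1/2}).$$

The baseline term cancels between arms.

For a binomial variable $X$ with mean $\nu\ge2$,

$$\log(X\vee1)=\log\nu+(X-\nu)/\nu+\xi,\qquad E\xi^2\lesssim\nu^{-2}.$$

To see this, use Taylor's formula and the fourth central moment on $\{X\ge\nu/2\}$. The complement has probability at most $e^{-\nu/8}$, and there $|\xi|\le1+\log\nu$.

Here $ED_{jl}\asymp n^{1/2}$ and $EY_{jl}\asymp n$. Thus every error term except the linear term in the $D_{jl}$ has expected squared $L_2$ norm $O(1/n)$. That linear term, integrated against $f$, is a centered sum over independent subjects. Its variance is at most $\sum_l|\int_{J_l}f|^2/ED_{jl}\lesssim\|f\|^2/n$. □

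**THEOREM 3.3** (Upper bound). *$R_n\lesssim\rho_n$.*

PROOF. Fix $H$. Let $\hat g$ be the $L_2$ projection of $\tilde g_1$ on the piecewise polynomials of degree $m-1$ with $H$ equal pieces. Lemma 3.2 gives $E\|\hat g-\Delta_1\theta_0\|^2\lesssim H/n+H^{-2m}$.

For $1\le|k|\le H$ let $j$ attain the maximum defining $\sigma_k$, and put

$$\hat c_k=\begin{cases}c_k(\tilde g_j-\Delta_jQ\tilde g_1)/(e^{-2\pi\mathrm ik\alpha_j}-1),&\sigma_k^2\ge h_k,\\ \Gamma_{k,h_k}(\tilde g_1),&\sigma_k^2<h_k.\end{cases}$$

These linear functionals of the $\tilde g_j$ have squared norms $O(\sigma_k^{-2})$ and $O(h_k^{-1})$, respectively. By Lemmas 2.1 and 3.2,

$$E|\hat c_k-c_k(\theta_0)|^2\lesssim\frac1{n(\sigma_k^2+h_k)}+|c_k(\theta_0(h_k\cdot))|^2.$$

For $|k|>H$ set $\hat c_k=0$ and $h_k=1$. Then (2.3) and (3.2) give $\sum_{k\ne0}|c_k(\theta_0(h_k\cdot))|^2\lesssim H^{-2m}$. By Lemma 2.1(i), the function $\sum_{k\ne0}\hat c_ke_k+Q\hat g$ estimates $\theta_0-c_0(\theta_0)$ with risk $O(H^{-2m}+V(H)/n)$. Take its real part, subtract the integral, and minimize over $H$. □

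### 3.2. The penalized estimator.

Let $G_\mu(f,g)=U(f,g)+\mu\int f^{(q)}g^{(q)}$. Define linear approximations $\bar\theta_\mu,\zeta_\mu\in\Theta$ to the systematic and stochastic parts of the estimator by

$$G_\mu(\bar\theta_\mu,g)=U(\theta_0,g),\qquad G_\mu(\zeta_\mu,g)=S(g),\qquad g\in\Theta.$$

Put $\mu_*=H^{-2q}$. For $\mu\ge\mu_*$ we have $G_\mu(f,f)\gtrsim\|f\|_H^2$. The Cauchy–Schwarz inequality then gives, for $\theta_0\in W^q$,

$$\|\bar\theta_\mu\|_H^2\lesssim I(\theta_0),\qquad \|\zeta_\mu\|_H\lesssim\|S\|_{H*},\qquad \|\bar\theta_{\mu_*}-\theta_0\|_H\lesssim H^{-q}\|\theta_0^{(q)}\|. \tag{3.3}$$

The next two lemmas concern sequences of $n$, $H$ and parameters in $\mathcal P$ such that

$$H\to\infty,\qquad H^3=o(n),\qquad n=o(H^{2m+1}),\qquad \|\theta_0^{(q)}\|=O(H^{q-m}). \tag{3.4}$$

**LEMMA 3.4** (Linearization). *Under (3.4), with probability tending to one, $\theta_{n\mu}$ exists uniquely for all $\mu>0$. At $\mu=\mu_*$,*
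$$\|\theta_{n\mu}-\bar\theta_\mu-\zeta_\mu\|^2=o_p(H/n).$$
*If also $I(\theta_0)=O(H^{-2m})$, this holds uniformly in $\mu\ge\mu_*$.*

PROOF. Write $\tilde\theta=\bar\theta_\mu+\zeta_\mu$. By (3.3), (3.4) and Lemma 2.4(i), $\|\tilde\theta-\theta_0\|_H=O_p((H/n)^{1/2})$, uniformly over the stated values of $\mu$. For $\|f\|_H\le(H/n)^{1/2}$, Lemma 2.4(ii) yields

$$Dl_{n\mu}(\tilde\theta+f)f\ge c\|f\|_H^2-A_n'H^{3/2}n^{-1}\|f\|_H,$$

where $1\le A_n'=O_p(1)$. The radius $r_n=2A_n'H^{3/2}/(cn)$ is at most $(H/n)^{1/2}$ with probability tending to one. On the sphere $\|f\|_H=r_n$ the right side equals $cr_n^2/2$. Hence the continuous convex functional $l_{n\mu}$ is coercive, and its minimizers lie inside that sphere. By (2.4) and (2.6), their squared $L_2$ distance from $\tilde\theta$ is at most $CHr_n^2=O_p(H^4/n^2)=o_p(H/n)$.

Since $l_{n\mu}\ge\min(1,\mu/\mu_*)\,l_{n\mu_*}$, a minimizer exists for every $\mu>0$. Suppose the second derivative of $l_{n\mu}$ vanishes somewhere in a direction $f$. Then $f^{(q)}=0$, and $f$ is constant on the risk set at each failure, so $D^2l_n(\theta_0)ff=0$. Lemma 2.4(ii) forces $f=0$ once $A_nHn^{-1/2}$ is small. This proves uniqueness. □

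The next lemma covers all smaller values of $\mu$, including those for which no linearization is available.

**LEMMA 3.5** (Undersmoothing). *There is $c_0>0$, independent of the sequence in (3.4), such that for integer $H$ and all large $n$ in the sequence,*
$$P\Big\{\inf_{0<\mu\le\mu_*}\|\theta_{n\mu}-\theta_0\|^2\ge c_0H/n\Big\}\ge c_0.$$

PROOF. Fix a compact interval $J\subset(a,1)$. Let $\psi_1,\dots,\psi_H$ be translates of a smooth bump of height 1, rescaled to width $|J|/H$, with disjoint supports in $J$. They vanish on the covariate paths of all arms except the highest.

From (2.7), $ES(\psi_l)^2\asymp(Hn)^{-1}$. The predictable variation is at most $C(Hn)^{-1}$ and the jumps are at most $1/n$, so Burkholder's inequality gives $ES(\psi_l)^4\lesssim(Hn)^{-2}$. By Hölder's inequality, $E|S(\psi_l)|\gtrsim(Hn)^{-1/2}$. Put $\psi=\sum_l\operatorname{sign}\{S(\psi_l)\}\psi_l$. Then $S(\psi)\ge0$, $ES(\psi)\gtrsim(H/n)^{1/2}$ and $ES(\psi)^2\lesssim H/n$. The Paley–Zygmund inequality gives

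$$P\{S(\psi)\ge c(H/n)^{1/2}\}\ge c. \tag{3.5}$$

Let $\delta=\theta_{n\mu}-\theta_0$. The variational equation holds for all test functions in $W^q$, because $l_{n\mu}$ is unaffected by adding constants. Therefore

$$S(\psi)=\{Dl_n(\theta_{n\mu})-Dl_n(\theta_0)\}\psi+(-1)^q\mu\int\delta\psi^{(2q)}+\mu\int\theta_0^{(q)}\psi^{(q)}.$$

For $\mu\le H^{-2q}$ it follows that

$$S(\psi)\le\frac Cn\sum_{i:T_i\in J}\sum_j|\delta(z_jT_i)|+C\|\delta\|+O(H^{-m}). \tag{3.6}$$

It remains to bound the sum. Call the points $z_jT_i$ with $T_i\le1$ *knots*. They are almost surely distinct and divide $[0,1]$ into gaps. By the variational equation, $\theta_{n\mu}$ is a polynomial of degree less than $2q$ on each gap. For a knot $\xi$ appearing in (3.6), let $J_\xi$ be the longer adjacent gap and $d_\xi$ its length. Equivalence of norms on polynomials, applied to $\theta_{n\mu}-\theta_0(\xi)$, and the Lipschitz bound on $\theta_0$ give

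$$|\delta(\xi)|\lesssim d_\xi^{-1/2}\|\delta\|_{L_2(J_\xi)}+d_\xi.$$

Each gap is used at most twice. So the first term of (3.6) is at most $C(B_n\|\delta\|+1/n)$, where $B_n^2=n^{-2}\sum_\xi d_\xi^{-1}$ does not depend on $\mu$.

These knots $\xi$ stay away from 0 and 1. Near them, two knots of the same subject are separated by a fixed distance. For small $u$, the event $d_\xi\le u$ therefore requires knots of two other subjects within distance $u$ of $\xi$. Given the subject producing $\xi$, this has probability $O(n^2u^2)$. Hence the conditional mean of $d_\xi^{-1}$ is $O(n)$, and $EB_n^2\lesssim1$.

By (3.4), $1/n+H^{-m}=o((H/n)^{1/2})$. Combine (3.5) and (3.6) with Markov's inequality for $B_n$. □

PROOF OF THEOREM 2(i). We first choose the parameter. Let $L\ge2$ be an integer, let $H$ be large, and put $\epsilon=\varepsilon(LH)$. Take $k$ attaining this minimum, so that $\sigma_k^2\le\epsilon$ and $k\le LH\epsilon$. Take $h=a^l$ with $a\epsilon<h\le\epsilon$. Set

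$$\theta_0=u\Big(\phi_{k,h}-\int\phi_{k,h}\Big),\qquad u^2=c_1H^{-2m}/\epsilon,\qquad\lambda_0=1.$$

By Lemma 2.3, $\|\theta_0\|_{W^r}^2\lesssim u^2(LH)^{2r}\epsilon$ for $r\in\{m,q\}$, and $I(\theta_0)\lesssim u^2\epsilon$. Also $\|\theta_0\|\asymp u$. The parameter belongs to $\mathcal P$ if $c_1=c_1(L)$ is small. By (2.6) and (3.3),

$$\sup_{\mu\ge\mu_*}\|\bar\theta_\mu\|^2\le C_0\,\frac{\varepsilon(LH)}{\varepsilon(H)}\,\|\theta_0\|^2,$$

where $C_0\ge1$ does not depend on $L$.

Fix $L$ with $L^{2/K}>16C_0$. Infinitely many $H=L^i$ satisfy $\varepsilon(LH)\le\varepsilon(H)/(16C_0)$. Otherwise $\varepsilon(L^i)$ would be bounded below by a positive multiple of $(16C_0)^{-i}$, contradicting (2.4). Along these $H$,

$$\sup_{\mu\ge\mu_*}\|\bar\theta_\mu\|\le\|\theta_0\|/4. \tag{3.7}$$

Let $n=\lceil C_1H/u^2\rceil$, with $C_1$ to be chosen. By (2.4),

$$H^{2m}\lesssim n\lesssim H^{2s+1}, \tag{3.8}$$

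with constants depending on $C_1$. Thus (3.4) holds, and $I(\theta_0)=O(H^{-2m})$.

We next show that noise cannot offset the shrinkage in (3.7). Put $\ell(f)=\int f\theta_0/\|\theta_0\|$ and define $g_\mu\in\Theta$ by $G_\mu(g_\mu,\cdot)=\ell$. Then $\ell(\zeta_\mu)=S(g_\mu)$. For $\mu\le1$, (2.4) and (2.6) give $G_\mu(g_\mu,g_\mu)\lesssim\mu^{-1/(2q)}$.

Following the device in Lemma 3.2 of O'Sullivan (1993), differentiate in $\mu$. The function $\dot g_\mu=\mu\,\partial g_\mu/\partial\mu$ satisfies $G_\mu(\dot g_\mu,f)=-\mu\int g_\mu^{(q)}f^{(q)}$, so $G_\mu(\dot g_\mu,\dot g_\mu)\le G_\mu(g_\mu,g_\mu)$. For $\mu\ge1$ we have $|\ell(\zeta_\mu)|\lesssim\|S\|_{1*}$. Lemma 2.4(i) now gives

$$E\sup_{\mu\ge\mu_*}|\ell(\zeta_\mu)|\lesssim n^{-1/2}+n^{-1/2}\int_{\mu_*}^1\mu^{-1/(4q)}\frac{d\mu}\mu\lesssim(H/n)^{1/2}\le\frac{u}{\sqrt{C_1}}.$$

The implied constants here do not depend on $C_1$. By (3.7) and Lemma 3.4, uniformly in $\mu\ge\mu_*$,

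$$\|\theta_{n\mu}-\theta_0\|\ge\ell(\theta_0-\theta_{n\mu})\ge\tfrac34\|\theta_0\|-|\ell(\zeta_\mu)|-o_p(u).$$

For large $C_1$, the right side exceeds $\|\theta_0\|/2$ for all these $\mu$, with probability eventually at least $1-c_0/2$. Together with Lemma 3.5, this gives $\inf_{\mu>0}\|\theta_{n\mu}-\theta_0\|^2\gtrsim H/n$ with probability at least $c_0/2$. Finally, (3.8) implies $H/n\gtrsim n^{-2s/(2s+1)}$. □

PROOF OF THEOREM 2(ii). Take $H=n^{1/(2s+1)}$. Then $\mu_*=\mu_n$ and (3.4) holds. By (2.6) and (3.3), $\|\bar\theta_{\mu_*}-\theta_0\|^2\lesssim H^{-2m}/\varepsilon(H)$.

For $1\le|k|\le H$, (2.5) shows that $c_k$ has squared dual norm $O(H/|k|)$. Represent its real and imaginary parts through $G_{\mu_*}$, as was done for $\ell$. Lemma 2.4(i) gives $E|c_k(\zeta_{\mu_*})|^2\lesssim H/(n|k|)$. Also

$$I(\zeta_{\mu_*})+\sum_{|k|>H}|c_k(\zeta_{\mu_*})|^2\lesssim\|\zeta_{\mu_*}\|_H^2,$$

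and the right side has mean $O(H/n)$. By (2.6) and Lemma 3.4,

$$\|\theta_{n\mu_n}-\theta_0\|^2=O_p\Big(\frac{H^{-2m}}{\varepsilon(H)}+\frac{H\log H}n\Big).$$

By (A.1) below, for almost all dose rates and every $\eta>0$ we have $\varepsilon(H)\ge c_\eta H^{-2/K-\eta}$. The result follows. □

## APPENDIX

In each unit cube, the set of $(\alpha_2,\dots,\alpha_{K-1})$ with $\sigma_k\le u$ has measure at most $(2u)^{K-2}$. For fixed $z_1$, the remaining doses are a smooth reparametrization of these coordinates. By the Borel–Cantelli lemma, almost all designs satisfy

$$\inf_{k\ge1}k^{(1+\eta)/(K-2)}\sigma_k>0\qquad\text{for every }\eta>0. \tag{A.1}$$

**LEMMA A.1** (Bounds on $V$). *Let $\tau$ and $\kappa$ be as in Theorem 1(iii). Then $V(H)=O(H^\kappa)$ if and only if $\inf_{k\ge1}k^\tau\sigma_k>0$.*

PROOF. Constants may now depend on $\tau$. Note that $1\le\kappa<\beta$ and $2/\kappa=2/\beta+1/\tau$.

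Suppose $\sigma_k\ge ck^{-\tau}$. For $u\in\{1,\frac12,\frac14,\dots\}$ put $X=Hu^{2/\beta}$, and let $\nu(u)$ count the integers $1\le k\le X$ with $\sigma_k\le u$. Grouping terms by the size of $\max\{\sigma_k,(k/H)^{\beta/2}\}$ gives

$$V(H)\le4\sum_uu^{-2}\nu(u).$$

To each counted $k$ attach the vector $(k,r_2,\dots,r_{K-1})$, where $r_j$ is an integer nearest to $k\alpha_j$. When $\nu(u)>0$ there are two cases.

*Two of the vectors are not proportional.* Then, for some $j$, the parallelogram $\{(x,y):|x|\le X,\ |x\alpha_j-y|\le u\}$ contains two linearly independent integer points. The convex hull of its integer points has area $A\in[\frac12,4Xu]$. By Pick's theorem it contains at most $2A+2\le6A$ integer points. Thus $u^{-2}\nu(u)\lesssim Hu^{1-1/m}$. Since $m\ge2$, these terms sum to $O(H)$.

*All the vectors are proportional.* They are then positive integer multiples of a primitive vector $(k_0,r_2^0,\dots,r_{K-1}^0)$. For the $l$th multiple, $k=lk_0$ and $\sigma_k=l\max_j|k_0\alpha_j-r_j^0|\ge lck_0^{-\tau}$. Hence

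$$1\le\nu(u)\le\min(X/k_0,\ uk_0^\tau/c)\lesssim(Hu^{2/\kappa})^{\tau/(\tau+1)}.$$

So $Hu^{2/\kappa}\gtrsim1$, and

$$u^{-2}\nu(u)\lesssim H^\kappa(Hu^{2/\kappa})^{\tau/(\tau+1)-\kappa}.$$

The last exponent is negative, so these terms sum to $O(H^\kappa)$.

Conversely, if some $\sigma_k=0$, then $V(H)\ge(H/k)^\beta$ for $H\ge k$, which is not $O(H^\kappa)$. Otherwise, suppose $0<\sigma_k\le\delta k^{-\tau}$ and take $H=\lceil k\sigma_k^{-2/\beta}\rceil$. Then $H\le2\delta^{1/\tau}\sigma_k^{-2/\kappa}$, and

$$V(H)\ge\tfrac12\sigma_k^{-2}\gtrsim\delta^{-\kappa/\tau}H^\kappa.$$

If $\inf_k k^\tau\sigma_k=0$, then $\delta$ can be taken arbitrarily small. □

**Completion of the proof of Theorem 1.** Part (i) follows from (1.3), (3.1) and the bound $V(H)\ge(H/k)^\beta$ when $\sigma_k=0$.

For (iii), $V(H)=O(H^\kappa)$ implies $\rho_n=O(n^{-2m/(2m+\kappa)})$ on taking $H\asymp n^{1/(2m+\kappa)}$. Conversely, given $H$, take $n=\lceil H^{2m}V(H)\rceil$. Since $V$ is increasing,

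$$\rho_n\ge\min\{H^{-2m},V(H)/n\}\gtrsim H^{-2m}.$$

The assumed rate then forces $n=O(H^{2m+\kappa})$, so $V(H)=O(H^\kappa)$. Lemma A.1 now gives (iii).

Part (ii) is the case $\tau=m$, combined with part (i) and (A.1). □
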